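\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence radius of the inexact modified Gauss-Newton method for injective-overdetermined systems of equations under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Gauss-Newton method keeps the operator $F'(x_0)^*F'(x_0)$ fixed and updates only the right-hand side. Under a majorant condition, we determine how its optimal convergence radius depends on the condition number $\kappa$ of $F'$ at the solution. If the first linear system is solved exactly, the radius is bounded below independently of $\kappa$. If instead all steps are damped by a fixed factor $\lambda\in(0,1)$, the radius collapses. Under a Lipschitz condition with constant $K$ it is asymptotic to
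$$
\frac{\sqrt{1-\lambda}}{\lambda K\kappa}\,\exp\sqrt{2\ln\kappa\,\ln\frac1{1-\lambda}},
$$
and under a H\"older-like condition with exponent $p<1$ it has order $\kappa^{-1}(\ln\kappa)^{\ln(1-\lambda)/\ln p}$. Matching upper and lower bounds are obtained for three ways of controlling the residuals.
\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be real or complex Hilbert spaces, and let $F$ be a continuously differentiable function from an open subset of $\X$ into $\Y$. We study the system
$$
F(x)=0
$$
near a solution $x_*$ at which $F'(x_*)$ is injective and has closed image.

The Gauss-Newton method forms and factorizes $F'(x_k)^*F'(x_k)$ at every iteration. A simple way to save work is to do so only once. This gives the {\it inexact modified Gauss-Newton method}
\begin{equation}\label{eq:method}
x_{k+1}=x_k+S_k,\qquad B_0S_k=-F'(x_k)^*F(x_k)+r_k,\qquad B_0:=F'(x_0)^*F'(x_0),
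\end{equation}
where $r_k$ is the residual of the $k$-th linear system. The right-hand side contains the current derivative, so \eqref{eq:method} differs from the chord method even for square systems.

Ferreira, Gon\c calves and Oliveira \cite{FGO}, and Gon\c calves \cite{G} for majorant functions with nonconvex derivative, treat \eqref{eq:method} as a particular inexact Gauss-Newton like method. Their theorems assume that
\begin{equation}\label{eq:omega2}
\|B_0^{-1}F'(x_k)^*F'(x_k)-I\|\le\omega_2<1,\qquad k=0,1,\ldots,
\end{equation}
and the radius they provide depends on $\omega_2$. For the modified method, however, $\omega_2$ cannot be chosen, since $F$ and the iterates determine it. This leads to the question of the present paper: {\it what is the convergence radius of \eqref{eq:method} if only the majorant condition is assumed?}

For the Gauss-Newton method, the optimal radius depends on the majorant function alone \cite{G13}. For \eqref{eq:method} the condition number $\kappa$ of $F'(x_*)$ also enters. Under a Lipschitz condition, \eqref{eq:omega2} can fail at a distance of order $1/\kappa$ from $x_*$ (see Remark~\ref{rem:comp}). The reuse of second-order information has recently received new attention \cite{DCJ,LLL}, and the same restriction appears there: the local theorem of Liu, Luo and Lui \cite[Theorem~15]{LLL}, for a regularized and periodically refreshed version of \eqref{eq:method}, holds in a ball of radius $O(1/\kappa)$. We know of no earlier result that decides whether such a restriction is necessary for \eqref{eq:method}.

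We show that the answer depends on how the linear systems are solved. If the first one is solved exactly, the restriction disappears, even when all later systems are solved with a fixed relative error. Under the residual control of \cite{FGO,G} with a fixed positive tolerance, it is necessary. For a class of steps that includes damped steps and truncated conjugate gradients, we find an intermediate law, with its exact constant in the Lipschitz case. In particular, damping, which is normally a safeguard, can destroy the convergence of this method.

We borrow three ideas. Measuring the error of an inexact method in a norm weighted by the derivative goes back to Dembo, Eisenstat and Steihaug \cite{DES}; for energy norms see Deuflhard \cite{D}. Preconditioned residual controls are due to Morini \cite{M}. The estimate of an exact Gauss-Newton step and the one-dimensional extremal function come from \cite{F,G13}. The main new step is a two-sided analysis of a transient phase, in which the weighted error decreases while the distance to $x_*$ grows.

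Section~\ref{sec:not} fixes the notation. The two main theorems are stated in Section~\ref{sec:main}. After the preliminary estimates of Section~\ref{sec:pre}, we prove convergence in Section~\ref{sec:conv} and construct nonconvergent sequences in Section~\ref{sec:opt}. Section~\ref{sec:special} treats the Lipschitz, H\"older-like and Smale conditions, and Section~\ref{sec:final} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(a,\delta)$ for an open ball, $T^\dagger=(T^*T)^{-1}T^*$ for the Moore-Penrose inverse of an injective operator with closed image, and $\cond(T)=\|T\|\|T^{-1}\|$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants, and $a\sim b$ means that $a/b\to1$.

Let $0<R\le\infty$. A {\it majorant function} is a continuously differentiable $f:[0,R)\to\mathbb R$ such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
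\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
We put
$$
g:=f'+1,\qquad \nu:=\sup\{t\in[0,R):f'(t)<0\},\qquad n_f(t):=t-f(t)/f'(t)\quad(0\le t<\nu).
$$
For $\kappa\ge1$, the class $\cF(f,\kappa)$ consists of all continuously differentiable $F:B(x_*,R)\subseteq\X\to\Y$, between arbitrary Hilbert spaces, with the following properties: $F(x_*)=0$, the operator $F'(x_*)$ is injective with closed image and, for $\beta:=\|F'(x_*)^\dagger\|$, we have $\beta\|F'(x_*)\|\le\kappa$ and
\begin{equation}\label{eq:maj}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $x\in B(x_*,R)$ and $\tau\in[0,1]$.

The transient phase is governed by the products in the next lemma.

\begin{lemma}\label{lem:A}
Let $\kappa\ge1$ and $0<\vartheta<1$. Define
$$
\Pi_n(A):=\prod_{k=0}^n(A\vartheta^k),\qquad A_*:=\min_{n=0,1,\ldots}\kappa^{1/(n+1)}\vartheta^{-n/2},
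$$
and let the minimum be attained at $n_*$. Then $\Pi_n(A_*)\le\kappa$ for all $n$, with equality for $n=n_*$, and $A_*\vartheta^{n_*+1}\le1\le A_*\vartheta^{n_*}$. If $\vartheta$ is fixed and $\kappa\to\infty$, then $n_*\to\infty$ and
$$
A_*\sim\sqrt\vartheta\,\exp\sqrt{2\ln\kappa\,\ln(1/\vartheta)}.
$$
\end{lemma}
\begin{proof}
The first claim follows from $\Pi_n(A)=(A\vartheta^{n/2})^{n+1}$. The second follows by comparing $\Pi_{n_*}(A_*)$ with $\Pi_{n_*\pm1}(A_*)$, where $\Pi_{-1}:=1$. With $\ell=\ln(1/\vartheta)$ and $L=\sqrt{2\ell\ln\kappa}$,
$$
\ln A_*=L-\frac\ell2+\min_{j=1,2,\ldots}\frac{(\ell j-L)^2}{2\ell j}.
$$
The choice $j=\lceil L/\ell\rceil$ shows that the last term tends to $0$. Finally, $\vartheta^{-n_*-1}\ge A_*\to\infty$.
\end{proof}

\section{Local analysis for the inexact modified Gauss-Newton method}\label{sec:main}
We call the sequence \eqref{eq:method} {\it well defined} if $B_0$ is invertible and all iterates lie in $B(x_*,R)$. The exact step and the energy norm are
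$$
D_k:=-B_0^{-1}F'(x_k)^*F(x_k),\qquad \|d\|_0:=\|F'(x_0)d\|=\|B_0^{1/2}d\|.
$$
For $0\le\vartheta<1$ we consider the following conditions, each imposed for all $k\ge0$:
\begin{align}
&\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad 0\le\theta_k\cond(P_kF'(x_k)^*F'(x_k))\le\vartheta;\tag{P}\label{P}\\
&\|S_k-D_k\|_0\le\theta_k\|D_k\|_0,\qquad 0\le\theta_k\le\vartheta;\tag{E}\label{E}\\
&\|S_k\|\le\lambda\|D_k\|.\tag{L}\label{L}
\end{align}
Condition \eqref{P}, with arbitrary invertible preconditioners $P_k$, is the residual control of \cite{FGO,G}. Condition \eqref{E} bounds the relative error of the step in the energy norm, and \eqref{L} bounds its length.

The first theorem holds for every majorant function and does not use \eqref{eq:omega2}.

\begin{theorem}\label{th:conv}
Let $f$ be a majorant function, $F\in\cF(f,\kappa)$ and $0\le\vartheta<1$. For $0<t<\nu$ and $0\le s<R$, let
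$$
q(t,s):=(1+\vartheta)\,\frac{[2+f'(s)]\,[2+f(s)/s]}{f'(t)^2}-1,
$$
where $f(s)/s:=-1$ at $s=0$. Then
$$
\rho:=\sup\{t\in(0,\nu):\ |n_f(t)|<R,\ q(t,|n_f(t)|)<1\}
$$
is positive. Consider \eqref{eq:method} under condition \eqref{E}, with $0<t_0:=\|x_0-x_*\|<\nu$, and set
$$
t_1:=|n_f(t_0)|+\frac{2\theta_0\kappa t_0}{|f'(t_0)|},\qquad t_{k+1}:=q(t_0,t_k)\,t_k,\qquad k=1,2,\ldots.
$$
If $t_1<R$ and $q(t_0,t_1)<1$, then $\{x_k\}$ is well defined, $\{t_k\}_{k\ge1}$ decreases to $0$, and
$$
\|x_k-x_*\|\le t_k\quad(k\ge0),\qquad \lim_{k\to\infty}\frac{t_{k+1}}{t_k}=\frac{1+\vartheta}{f'(t_0)^2}-1<1.
$$
In particular, if $\theta_0=0$, the method converges for all $x_0\in B(x_*,\rho)$, whatever the value of $\kappa$.

If $\bar\rho\in(0,\nu)$ satisfies $2f'(\bar\rho)^2=1+\vartheta$, then $\rho$ cannot be replaced in the last statement by a number larger than $\bar\rho$, even for $\kappa=1$.
\end{theorem}

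Given a rule for the steps, its {\it optimal convergence radius} is the supremum of all $r\le R$ with the following property: for every $F\in\cF(f,\kappa)$ and $x_0\in B(x_*,r)$, every sequence \eqref{eq:method} that obeys the rule is well defined and converges to $x_*$. The iterates are allowed to leave $B(x_*,r)$. We denote this radius by
\begin{itemize}
\item $\cR_E$ for condition \eqref{E} with first forcing term $\theta_0\le\theta$, where $\theta\in[0,\vartheta]$ is given;
\item $\cR_P$ for condition \eqref{P};
\item $\cR_L$ for conditions \eqref{E} and \eqref{L} together.
\end{itemize}

\begin{theorem}\label{th:rad}
Let $f$ be a majorant function such that
\begin{itemize}
\item[{\bf h3)}] $\lim_{t\to0}[f'(t)+1]/t^p=K$ for some $K>0$ and $0<p\le1$;
\item[{\bf h4)}] $f'$ is unbounded, and $t\mapsto f'(t)-f'(\tau t)$ is nondecreasing for each $\tau\in[0,1]$.
\end{itemize}
Let $\kappa\ge1$, $0<\vartheta\le\bar\vartheta<1$ and $|1-\lambda|\le\vartheta$.
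\begin{itemize}
\item[{\bf a)}] $\cR_E\asymp1/(1+\theta\kappa)$, with constants that depend only on $f$ and $\bar\vartheta$.
\item[{\bf b)}] For fixed $\vartheta$ and $\kappa\to\infty$, we have $\cR_P\asymp\kappa^{-1/p}$.
\item[{\bf c)}] If $p=1$, then, with constants that depend only on $f$ and $\bar\vartheta$,
\begin{equation}\label{eq:unif}
\cR_L\asymp\min_{n=0,1,\ldots}\kappa^{-n/(n+1)}\vartheta^{-n/2}.
\end{equation}
Moreover, for fixed $\vartheta$ and $\lambda$, and $\kappa\to\infty$,
\begin{equation}\label{eq:asym}
\cR_L\sim\frac{\sqrt\vartheta}{\lambda K\kappa}\,\exp\sqrt{2\ln\kappa\,\ln(1/\vartheta)}.
\end{equation}
\item[{\bf d)}] If $p<1$, then, for fixed $\vartheta$ and $\kappa\to\infty$,
$$
\cR_L\asymp\kappa^{-1}(\ln\kappa)^{\ln\vartheta/\ln p}.
$$
\end{itemize}
Items {\bf c} and {\bf d}, with $\lambda=1-\vartheta$, also hold for the optimal radius of the damped method $S_k=\lambda D_k$.
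\end{theorem}

Assumption {\bf h4} holds if $f'$ is convex and unbounded, and also if $f'(t)=Kt^p-1$ on $[0,\infty)$.

\begin{remark}
Damped steps satisfy \eqref{E} and \eqref{L} with $\vartheta=1-\lambda$. Inner Richardson or Chebyshev iterations give $S_k=(I-\pi_k(B_0))D_k$ for a polynomial $\pi_k$. They satisfy both conditions, with $\lambda=1+\vartheta$, once $|\pi_k|\le\vartheta$ on the spectrum of $B_0$. The conjugate gradient iterates started at zero increase in norm \cite{S}, so each of them satisfies \eqref{L} with $\lambda=1$.

Since $\|S_k-D_k\|_0=\|B_0^{-1/2}r_k\|$, condition \eqref{E} follows from the test $\|r_k\|\le\eta\|F'(x_k)^*F(x_k)\|$ if $\eta\cond(B_0)^{1/2}\le\vartheta$. Thus it allows $\eta$ of order $1/\kappa$, while \eqref{P} with $P_k=I$ requires order $1/\kappa^2$.
\end{remark}

\begin{remark}\label{rem:comp}
For the function \eqref{eq:test} below and $x_0=(t,0)$, formula \eqref{eq:DM} shows that, after an exact first step, the norm in \eqref{eq:omega2} with $k=1$ is at least $\kappa g(t)$. Hence, under {\bf h3} and {\bf h4}, no theorem that assumes \eqref{eq:omega2} can give a radius larger than $O(\kappa^{-1/p})$ for the method with exact steps. Theorem~\ref{th:conv} gives a radius independent of $\kappa$.
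\end{remark}

\begin{remark}
The collapse in items {\bf c} and {\bf d} needs both the frozen operator and the inexact steps. With exact steps Theorem~\ref{th:conv} applies. With an updated operator, a damped step reduces $\|x_k-x_*\|$ whenever the full step does, by convexity of the norm.
\end{remark}

Replacing $F$ by $\beta F$ changes neither the iterates nor the conditions \eqref{P}, \eqref{E} and \eqref{L}. We therefore assume in all proofs that $\beta=1$.

\subsection{Preliminary results}\label{sec:pre}
Only {\bf h1} and {\bf h2} are used in this section. Put $\bar g(s):=\int_0^1g(\tau s)\,d\tau=1+f(s)/s\le g(s)$ and
$$
\omega(t,s):=\frac{[1+g(s)][1+\bar g(s)]}{[1-g(t)]^2}-1,\qquad\text{so that}\qquad q=\vartheta+(1+\vartheta)\omega.
$$

\subsubsection{The scalar sequence}
\begin{proposition}\label{pr:scalar}
The function $|n_f|$ is increasing on $(0,\nu)$ and $0<|n_f(t)|\le tg(t)/|f'(t)|$. The constant $\rho$ is positive, and the two inequalities in its definition hold for all $t\in(0,\rho)$. If $t_1<R$ and $q(t_0,t_1)<1$, then $\{t_k\}_{k\ge1}$ decreases to $0$ and $t_{k+1}/t_k\to q(t_0,0)<1$.
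\end{proposition}
\begin{proof}
We have $-|f'(t)|\,n_f(t)=tf'(t)-f(t)=\int_0^t[g(t)-g(s)]\,ds$. This integral is positive, increasing and at most $tg(t)$, while $|f'|$ decreases on $(0,\nu)$. This proves the first statement. The function $q$ is positive, continuous and increasing in each variable, and it tends to $\vartheta<1$ as $(t,s)\to(0,0)$. The claims about $\rho$ follow. By induction, $0<t_{k+1}\le q(t_0,t_1)t_k$ for $k\ge1$, which gives the last statement.
\end{proof}

\subsubsection{Relationship of the majorant function with the nonlinear function}
Let $F\in\cF(f,\kappa)$ and $0<t:=\|x_0-x_*\|<\nu$. We use the abbreviations
$$
J:=F'(x_0),\qquad m:=|f'(t)|=1-g(t),\qquad e_k:=x_k-x_*,
$$
$$
s_k:=\|e_k\|,\qquad z_k:=\|e_k\|_0,\qquad \zeta_k:=g(t)+g(s_k).
$$
Taking $\tau=0$ in \eqref{eq:maj} gives $\|F'(x)-F'(x_*)\|\le g(\|x-x_*\|)$. Therefore
\begin{equation}\label{eq:norms}
m\|d\|\le\|d\|_0\le[\kappa+g(t)]\|d\|,\qquad d\in\X.
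\end{equation}
In particular, $B_0$ is invertible and $\|B_0^{-1/2}\|\le1/m$. Also $\|B_0^{-1/2}J^*\|\le1$, because $JB_0^{-1/2}$ is an isometry.

\begin{lemma}\label{lem:first}
We have $\|e_0+D_0\|_0\le m|n_f(t)|$. Under \eqref{E},
$$
z_1\le m|n_f(t)|+\theta_0[1+g(t)]\kappa t.
$$
\end{lemma}
\begin{proof}
Since $B_0^{1/2}(e_0+D_0)=B_0^{-1/2}J^*[Je_0-F(x_0)]$, condition \eqref{eq:maj} gives
$$
\|e_0+D_0\|_0\le\int_0^1\|F'(x_0)-F'(x_*+\tau e_0)\|\,t\,d\tau\le tf'(t)-f(t)=m|n_f(t)|.
$$
Moreover, $\|D_0\|_0\le\|F(x_0)\|\le[\kappa+g(t)]t$. Now use $e_1=(e_0+D_0)+(S_0-D_0)$ and $\kappa\ge1$.
\end{proof}

The next lemma estimates a general step in both norms. The condition number appears in neither estimate.

\begin{lemma}\label{lem:step}
If $s_k<R$, then
\begin{equation}\label{eq:step}
\|e_k+D_k\|_0\le\omega(t,s_k)z_k,\qquad \|e_k+D_k\|\le\omega(t,s_k)s_k+m^{-2}\zeta_kz_k.
\end{equation}
Under \eqref{E}, it follows that $z_{k+1}\le q(t,s_k)z_k$.
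\end{lemma}
\begin{proof}
Write $F'(x_k)=J+E$ and $F(x_k)=(J+\bar E)e_k$, where $\bar E=\int_0^1F'(x_*+\tau e_k)\,d\tau-J$. Then $\|E\|\le\zeta_k$ and $\|\bar E\|\le\bar\zeta_k:=g(t)+\bar g(s_k)$. Since $m=1-g(t)$,
\begin{equation}\label{eq:om}
\omega(t,s_k)=\frac{\zeta_k}m+\frac{\bar\zeta_k}m+\frac{\zeta_k\bar\zeta_k}{m^2}.
\end{equation}
Applying $B_0^{-1/2}$ to the identity $-B_0(e_k+D_k)=J^*\bar Ee_k+E^*\bar Ee_k+E^*Je_k$, we obtain
$$
\|e_k+D_k\|_0\le\Big(\bar\zeta_k+\frac{\zeta_k\bar\zeta_k}m\Big)s_k+\frac{\zeta_k}m\,z_k.
$$
The first inequality in \eqref{eq:step} follows from $s_k\le z_k/m$. The second follows on dividing by $m$ and using \eqref{eq:norms}. Finally, \eqref{E} gives $z_{k+1}\le\|e_k+D_k\|_0+\vartheta(z_k+\|e_k+D_k\|_0)$.
\end{proof}

\subsection{Inexact modified Gauss-Newton sequence}\label{sec:conv}
Here we prove the convergence statements of Theorem~\ref{th:conv} and the lower bounds of Theorem~\ref{th:rad}.

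\begin{proposition}\label{pr:contr}
Assume \eqref{E} and $x_0,\ldots,x_{j-1}\in B(x_*,R)$. Suppose that $z_j\le m\tau_j$, where $0<\tau_j<R$ and $q(t,\tau_j)<1$. Put $\tau_{k+1}:=q(t,\tau_k)\tau_k$ for $k\ge j$. Then $\{x_k\}$ is well defined, $s_k\le z_k/m\le\tau_k$ for $k\ge j$, and $x_k\to x_*$.
\end{proposition}
\begin{proof}
As in Proposition~\ref{pr:scalar}, $\tau_k$ decreases to $0$. If $z_k\le m\tau_k$, then $s_k\le\tau_k<R$ by \eqref{eq:norms}, and Lemma~\ref{lem:step} gives $z_{k+1}\le q(t,\tau_k)m\tau_k=m\tau_{k+1}$.
\end{proof}

Lemma~\ref{lem:first} shows that $z_1\le mt_1$. Hence Propositions~\ref{pr:scalar} and~\ref{pr:contr} prove Theorem~\ref{th:conv}, except for the statement about $\bar\rho$. They also give the lower bound in item {\bf a} of Theorem~\ref{th:rad}: if $(1+\theta\kappa)t_0$ is below a suitable constant depending on $f$ and $\bar\vartheta$, then $t_0$ and $t_1$ are so small that $t_1<R$ and $q(t_0,t_1)<1$.

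For the rest of this section the assumptions of Theorem~\ref{th:rad} are in force. We write $\bar\mu:=1-\bar\vartheta$, so that $\bar\mu\le\lambda<2$.

\begin{proof}[Proof of the lower bound in item {\bf b}]
This is the range in which \eqref{eq:omega2} holds, and the argument is essentially that of \cite{G}. Suppose that $\kappa g(t)\le\eps\le1/64$ and $s_k\le t$. Put $H=F'(x_k)^*F'(x_k)$ and $M=B_0^{-1}H$. Then $\|H-B_0\|\le8\kappa g(t)$, so $\|M-I\|\le32\eps$. By \eqref{P},
$$
\|H^{-1}r_k\|\le\|(P_kH)^{-1}\|\,\theta_k\,\|P_kH\|\,\|H^{-1}F'(x_k)^*F(x_k)\|\le\vartheta\|M^{-1}D_k\|.
$$
Hence $\|S_k-D_k\|=\|MH^{-1}r_k\|\le\vartheta\cond(M)\|D_k\|$. By \eqref{eq:norms} and \eqref{eq:step}, $\|e_k+D_k\|=O(\eps)s_k$. Thus $s_{k+1}\le(\vartheta+O(\eps))s_k$ with an absolute implied constant. For small $\eps=\eps(\vartheta)$, induction gives convergence. So $\cR_P\ge g^{-1}(\eps/\kappa)$, and {\bf h3} completes the proof.
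\end{proof}

In items {\bf c} and {\bf d} the number $z_1$ may be large, so Proposition~\ref{pr:contr} does not apply at once. The next lemma follows the iterates until it does.

\begin{lemma}\label{lem:comp}
For each $\eps>0$ there is $\delta>0$, depending only on $f$, $\bar\vartheta$ and $\eps$, with the following property. Suppose that $A\ge(1+\eps)\lambda K\kappa t$, $N\ge1$, and that $y_1,\ldots,y_N$ satisfy
$$
y_1\ge5t,\qquad y_{k+1}\ge5y_k+2^{1-p}A\vartheta^ky_k^p\quad(1\le k<N),\qquad y_N\le\delta,\qquad A\vartheta^N\le\delta.
$$
Then every sequence \eqref{eq:method} satisfying \eqref{E} and \eqref{L} is well defined and converges to $x_*$.
\end{lemma}
\begin{proof}
Note that $t\le y_1\le\dots\le y_N\le\delta$. Put $C=8/\bar\mu$. We claim that, if $\delta$ is small,
\begin{equation}\label{eq:ind}
t+s_k\le y_k,\qquad z_k\le[1+g(t)]\kappa t\vartheta^k+Cy_k,\qquad k=1,\ldots,N.
\end{equation}
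For small $\delta$ we have $|n_f(t)|\le t/2$. Lemma~\ref{lem:first} then gives $\|D_0\|\le3t/2$, so $s_1\le4t$ by \eqref{L}. The same lemma gives the bound for $z_1$.

Assume \eqref{eq:ind} for some $k<N$. By \eqref{eq:om} and {\bf h3}, we can choose $\delta$ so that $t,s_k\le\delta$ implies
$$
\omega(t,s_k)\le3\zeta_k\le\tfrac12,\qquad 2Cm^{-2}\zeta_k\le1,\qquad m^{-2}[1+g(t)]\zeta_k\le(1+\eps)K(t^p+s_k^p).
$$
Since $t^p+s_k^p\le2^{1-p}y_k^p$, it follows that
\begin{equation}\label{eq:feed}
\lambda m^{-2}\zeta_kz_k\le2^{1-p}A\vartheta^ky_k^p+y_k\le y_{k+1}-4y_k.
\end{equation}
By \eqref{L}, \eqref{eq:step} and \eqref{eq:feed},
$$
t+s_{k+1}\le t+s_k+\lambda(s_k+\|e_k+D_k\|)\le t+4s_k+\lambda m^{-2}\zeta_kz_k\le y_{k+1}.
$$
Inequality \eqref{eq:feed} also gives $\zeta_kz_k\le y_{k+1}/\bar\mu$. Hence, by Lemma~\ref{lem:step},
$$
z_{k+1}\le\vartheta z_k+6\zeta_kz_k\le[1+g(t)]\kappa t\vartheta^{k+1}+(C/5+6/\bar\mu)y_{k+1}.
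$$
As $C/5+6/\bar\mu\le C$, the claim is proved.

In particular, $z_N\le C'\delta$ with $C'=C+2/(\bar\mu K)$. For small $\delta$, Proposition~\ref{pr:contr} applies with $j=N$ and $\tau_N=C'\delta/m$.
\end{proof}

\begin{proof}[Proof of the lower bounds in item {\bf c}]
Fix $\eps>0$, take $\delta$ from Lemma~\ref{lem:comp}, and fix an integer $j\ge0$ with $\bar\vartheta^j\le\delta$. Let $A=\xi A_*$ with $0<\xi<1$. Let $n$ be the number of integers $k\ge1$ with $A\vartheta^k\ge1$, and put $N=n+1+j$. Then $A\vartheta^N\le\delta$. Define
$$
y_1=\frac{5A}{\lambda K\kappa},\qquad y_{k+1}=(5+A\vartheta^k)y_k.
$$
We have $5+A\vartheta^k\le A\vartheta^k(1+5\bar\vartheta^{\,n-k})$ for $1\le k\le n$, and $5+A\vartheta^k\le6$ for $k>n$. By Lemma~\ref{lem:A},
$$
y_N\le C_1\frac{\Pi_n(A)}\kappa\le C_1\xi^{n+1},\qquad C_1:=\frac{5\cdot6^j}{\bar\mu K}\prod_{i=0}^\infty(1+5\bar\vartheta^{\,i}).
$$
Lemma~\ref{lem:comp} now shows that
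$$
\cR_L\ge\frac{\xi A_*}{(1+\eps)\lambda K\kappa}\qquad\text{whenever}\qquad C_1\xi^{n+1}\le\delta.
$$
The right-hand side of \eqref{eq:unif} equals $A_*/\kappa$, so the choice $\eps=1$, $\xi=\min\{1/2,\delta/C_1\}$ gives the lower bound in \eqref{eq:unif}. If $\vartheta$, $\eps$ and $\xi$ are fixed and $\kappa\to\infty$, then $n\to\infty$, and so $C_1\xi^{n+1}\le\delta$ eventually. Letting $\xi\to1$ and $\eps\to0$, and using Lemma~\ref{lem:A}, we obtain the lower bound in \eqref{eq:asym}.
\end{proof}

\begin{proof}[Proof of the lower bound in item {\bf d}]
Take $\delta$ from Lemma~\ref{lem:comp} with $\eps=1$, and put $\alpha=\vartheta^{1/(1-p)}$. Choose $b>0$ so large that
$$
Y_j:=\alpha^{-j}\exp(-bp^{-j})\le\min\{\delta,(\alpha/10)^{1/(1-p)}\},\qquad j=0,1,\ldots.
$$
This is possible because $\sup_jY_j$ is finite for $b=1$, and is multiplied by at most $\exp(1-b)$ when $b\ge1$. Let $N$ be the largest integer with $bp^{-N}\le\frac12\ln\kappa$, and set
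$$
y_k=Y_{N-k},\qquad A=\min\{\delta,\alpha/4\}\,\vartheta^{-N}.
$$
Then $y_{k+1}=\alpha\vartheta^{k-N}y_k^p$, so both $5y_k$ and $2A\vartheta^ky_k^p$ are at most $y_{k+1}/2$. Also $y_1\ge\kappa^{-1/2}$ and $A\asymp(\ln\kappa)^{\ln\vartheta/\ln p}$. For large $\kappa$, Lemma~\ref{lem:comp} therefore applies to every $t\le A/(2\lambda K\kappa)$.
\end{proof}

\subsection{Optimal convergence radius}\label{sec:opt}
It remains to construct sequences that do not converge. In all examples the spaces are real and $x_*=0$. Following \cite{F,G13}, let
$$
h(u):=-\operatorname{sign}(u)f(|u|),\qquad |u|<R.
$$
Then $h'(u)=1-g(|u|)$ and $h\in\cF(f,1)$.

\begin{proof}[End of the proof of Theorem~\ref{th:conv}]
Take $F=h$ and $x_0=t\in(\bar\rho,\nu)$. Let $S_0=D_0$, and $S_k=(1+\vartheta)D_k$ for $k\ge1$. Then $x_1=n_f(t)$ and
$$
x_{k+1}=[1-Q(|x_k|)]\,x_k\quad(k\ge1),\qquad Q(s):=(1+\vartheta)\frac{[1-g(s)][1-\bar g(s)]}{m^2}.
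$$
On $[0,t]$ the function $Q$ is decreasing and larger than $1$, and $Q(0)>2$. If $t$ is close to $\bar\rho$, then $Q(0)\le3$ and $Q(t/2)\le2$. In that case $0<|x_k|\le t$ implies $0<|x_{k+1}|\le t$. Moreover $m\ge1/2$, so $0<|x_1|\le t$ by Proposition~\ref{pr:scalar}. Thus no iterate vanishes. If $x_k\to0$, then $|x_{k+1}|/|x_k|\to Q(0)-1>1$, which is impossible.
\end{proof}

From now on the assumptions of Theorem~\ref{th:rad} hold. Since $f'$ is unbounded, $\nu<R$. For $F=h$ and $x_0=\nu$ we have $B_0=0$, so {\it every radius in Theorem~\ref{th:rad} is at most $\nu$}.

\begin{proof}[Proof of the upper bound in item {\bf a}]
We may assume that $\theta\kappa\ge1$. By {\bf h4}, the function $F(u,v)=(h(u),\kappa v)$ belongs to $\cF(f,\kappa)$. For $x_0=(0,\nu/(\theta\kappa))$ we have $B_0=\operatorname{diag}(1,\kappa^2)$ and $D_0=-x_0$. The step $S_0=D_0+(\nu,0)$ satisfies \eqref{E} with $\theta_0=\theta$ and leads to $x_1=(\nu,0)$. There $F'(x_1)^*F(x_1)=0$, so the sequence stays at $x_1$. Hence $\cR_E\le\nu/(\theta\kappa)$.
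\end{proof}

The other upper bounds all come from the function
\begin{equation}\label{eq:test}
F(u,v):=\big(u,\ \kappa v+\phi(u)\big),\qquad \phi(u):=\int_0^{|u|}g(s)\,ds.
\end{equation}
For $g(s)=Ks$ this is a variant of the residual of Rosenbrock's function \cite{R}. We have $F'(0)=\operatorname{diag}(1,\kappa)$ and $\|F'(x)-F'(\tau x)\|=g(|u|)-g(\tau|u|)$, so $F\in\cF(f,\kappa)$ by {\bf h4}. Write $x_k=(u_k,v_k)$ with $u_0>0$, and put
$$
c:=g(u_0),\qquad w_k:=\kappa v_k+\phi(u_k),\qquad \Delta_k:=\phi'(u_k)-c,\qquad a_k:=u_k+\Delta_kw_k.
$$
Then
$$
J=F'(x_0)=\begin{pmatrix}1&0\\c&\kappa\end{pmatrix},\qquad F'(x_k)=\begin{pmatrix}1&0\\\Delta_k&1\end{pmatrix}J.
$$
With $H_k:=F'(x_k)^*F'(x_k)$ and $d:=(0,1)$, it follows that
\begin{equation}\label{eq:DM}
JD_k=-(a_k,w_k),\qquad JB_0^{-1}H_kd=(\kappa\Delta_k,\kappa).
\end{equation}
Note that $J$ preserves the first coordinate of a vector.

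\begin{proof}[Proof of the upper bound in item {\bf b}]
Take $x_0=(t,0)$ with $\vartheta\kappa g(t)=2$. The choices
$$
P_k=H_k^{-1},\qquad\theta_k=\vartheta,\qquad r_k=\pm\vartheta\,\|F'(x_k)^{-1}F(x_k)\|\,H_kd
$$
satisfy \eqref{P}. Since $x_{k+1}=x_k+D_k+B_0^{-1}r_k$, we can choose the sign at each step so that
$$
\|x_{k+1}\|\ge\vartheta\,\|F'(x_k)^{-1}F(x_k)\|\,\|B_0^{-1}H_kd\|.
$$
The only zero of $F$ is $0$, so no iterate vanishes. If $x_k\to0$, then $\|F'(x_k)^{-1}F(x_k)\|/\|x_k\|\to1$ and $\Delta_k\to-g(t)$. By \eqref{eq:DM} this gives $\liminf\|x_{k+1}\|/\|x_k\|\ge2$, a contradiction. Hence $\cR_P\le g^{-1}(2/(\vartheta\kappa))$, which is $O(\kappa^{-1/p})$ by {\bf h3}.
\end{proof}

For items {\bf c} and {\bf d}, put $\mu:=1-\vartheta\le\lambda$ and define the steps by
\begin{equation}\label{eq:rule}
JS_k=-(\lambda_ka_k,\ \mu w_k),\qquad
\lambda_k:=\begin{cases}\lambda&\text{if }\lambda c|a_k|\le\mu w_k,\\ \mu&\text{otherwise.}\end{cases}
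\end{equation}
Condition \eqref{E} holds because $|1-\lambda_k|\le\vartheta$. To check \eqref{L}, note that
$$
D_k=-\Big(a_k,\frac{w_k-ca_k}\kappa\Big),\qquad S_k=-\Big(\lambda_ka_k,\frac{\mu w_k-\lambda_kca_k}\kappa\Big).
$$
In the first case of \eqref{eq:rule} we have $0\le\mu w_k-\lambda ca_k\le\lambda(w_k-ca_k)$, and in the second $S_k=\mu D_k$. So \eqref{L} holds in both. When $\lambda=1-\vartheta$, rule \eqref{eq:rule} is exactly the damped method. In the variables $(u,w)$ the iteration reads
\begin{align}
u_{k+1}&=(1-\lambda_k)u_k-\lambda_k\Delta_kw_k,\label{eq:u}\\
w_{k+1}&=\vartheta w_k+\phi(u_{k+1})-\phi(u_k)-c(u_{k+1}-u_k).\label{eq:w}
\end{align}
The next lemma shows that the growth allowed by Lemma~\ref{lem:comp} does occur.

\begin{lemma}\label{lem:growth}
For each $\eps\in(0,1)$ there are positive constants $\delta$, $c_1$, $U$ and $W\ge1$, depending only on $f$, $\bar\vartheta$ and $\eps$, with the following property. Let
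$$
0<u_0\le\delta,\qquad A:=(1-\eps)\lambda Kw_0,\qquad n\ge1,\qquad A\vartheta^n\ge W.
$$
Then $\|x_0\|\le u_0+w_0/\kappa$. If the sequence \eqref{eq:rule} is well defined and bounded, then
$$
|u_2|\ge c_1A\vartheta u_0^p,\qquad |u_{k+1}|\ge A\vartheta^k|u_k|^p\quad(2\le k\le n),\qquad |u_{n+1}|<U.
$$
\end{lemma}
\begin{proof}
Define $\eta\in(0,1)$ by $(1-\eta)^4=1-\eps$, and let $c_1=(1-\bar\vartheta^p)/4$. By {\bf h3}, there is $0<\sigma<\min\{1,\nu\}$ such that
$$
(1-\eta)Ks^p\le g(s)\le2Ks^p,\qquad 0\le s\le\sigma,
$$
and there is $0<\delta<\sigma$ such that $u_0\le\delta$ implies
$$
c\le\min\{g(\sigma)/2,\ \bar\mu/6\},\qquad g(u_0)-g(\bar\vartheta u_0)\ge2c_1Ku_0^p.
$$
Let $\Gamma=6/(\bar\mu g(\sigma))>1$. Choose $U\ge2$ such that $\phi(u)\ge2(\Gamma+2)|u|$ whenever $U\le|u|<R$. If $R=\infty$ this is possible because $g$ is unbounded; otherwise take $U\ge R$. Since $\vartheta^kw_0\ge W/(2K)$ for $k\le n$, we can take $W$ so large that
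\begin{equation}\label{eq:W}
\vartheta^kw_0-(U+2)/\bar\mu\ge(1-\eta)\vartheta^kw_0\ge\Gamma U,\qquad 0\le k\le n,
\end{equation}
and also $c_1W\ge1$, $\eta W\ge1$ and $2(c_1W)^{-p}\le\eta(1-\eta)$. Then $0\le\phi(u_0)\le1\le w_0$, which gives the bound for $\|x_0\|$.

{\it Step 1: a region of divergence.} Let $\cE$ be the set of points with $|u|\ge\sigma$ and $w\ge\Gamma\max\{|u|,U\}$. We first show that
\begin{equation}\label{eq:enter}
w_k\ge0\ \text{ and }\ |u_{k+1}|\ge\max\{2|u_k|,U\}\qquad\Longrightarrow\qquad x_{k+1}\in\cE.
\end{equation}
Indeed, $\phi$ is even and convex with $\phi(0)=0$, so $\phi(u_k)\le\phi(u_{k+1})/2$. By \eqref{eq:w},
$$
w_{k+1}\ge\phi(u_{k+1})/2-2|u_{k+1}|\ge\Gamma|u_{k+1}|.
$$
Now suppose that $x_k\in\cE$. Then $|\Delta_k|\ge g(\sigma)/2$, and \eqref{eq:u} gives
$$
|u_{k+1}|\ge3w_k/\Gamma-|u_k|\ge2\max\{|u_k|,U\}.
$$
By \eqref{eq:enter}, the sequence stays in $\cE$ and $|u_k|$ at least doubles at every step. So a well defined bounded sequence never enters $\cE$.

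{\it Step 2: bounds up to the index $n$.} We claim that
\begin{equation}\label{eq:stay}
|u_k|<\sigma,\qquad w_k\ge\vartheta^kw_0-(U+2)/\bar\mu,\qquad 0\le k\le n.
\end{equation}
This is clear for $k=0$. Suppose it holds for some $k\le n$. Then $w_k>0$ by \eqref{eq:W}, and $2|u_k|<U$, so \eqref{eq:enter} and Step~1 force $|u_{k+1}|<U$. As $\phi(u_k)\le1$, equation \eqref{eq:w} gives $w_{k+1}\ge\vartheta w_k-(U+2)$, and hence the second inequality in \eqref{eq:stay} for $k+1$. If $k<n$, then $w_{k+1}\ge\Gamma U$ by \eqref{eq:W}, and $x_{k+1}\notin\cE$ forces $|u_{k+1}|<\sigma$. This proves \eqref{eq:stay}, and the case $k=n$ gives $|u_{n+1}|<U$.

{\it Step 3: growth.} Let $k\le n$. By \eqref{eq:W} and \eqref{eq:stay}, $|a_k|\le1+2w_k\le3w_k$. Thus $\lambda c|a_k|\le\mu w_k$ and $\lambda_k=\lambda$. Equation \eqref{eq:u} now yields
\begin{equation}\label{eq:grow}
|u_{k+1}|\ge\frac{A\vartheta^k|\Delta_k|}{(1-\eta)^3K}-|u_k|.
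\end{equation}
Since $\Delta_0=0$, we have $|u_1|=|1-\lambda|u_0\le\bar\vartheta u_0$, and so $|\Delta_1|\ge2c_1Ku_0^p$. Therefore
$$
|u_2|\ge2c_1A\vartheta u_0^p-u_0\ge c_1A\vartheta u_0^p\ge c_1Wu_0.
$$
Suppose that $2\le k\le n$ and $|u_k|\ge c_1Wu_0$. Then $c\le2Ku_0^p\le\eta(1-\eta)K|u_k|^p$, so $|\Delta_k|\ge(1-\eta)^2K|u_k|^p$. By \eqref{eq:grow} and $\eta A\vartheta^k\ge1$,
$$
|u_{k+1}|\ge\Big(\frac{A\vartheta^k}{1-\eta}-1\Big)|u_k|^p\ge A\vartheta^k|u_k|^p\ge|u_k|.
$$
Induction completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in item {\bf c}]
Given $\eps\in(0,1)$ and $A>0$, choose $x_0$ so that
$$
w_0=\frac A{(1-\eps)\lambda K},\qquad u_0=\frac{\eps w_0}\kappa\ge\frac{\eps A}{2K\kappa}.
$$
If Lemma~\ref{lem:growth} applies and the sequence is well defined and bounded, then
$$
U>|u_{n+1}|\ge c_1u_0\prod_{k=1}^n(A\vartheta^k)\ge\frac{c_1\eps}{2K\kappa}\,\Pi_n(A).
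$$
Put $C_2=2KU/(c_1\eps)$. We conclude that
\begin{equation}\label{eq:div}
u_0\le\delta,\quad n\ge1,\quad A\vartheta^n\ge W,\quad\Pi_n(A)\ge C_2\kappa\qquad\Longrightarrow\qquad\cR_L\le\frac{1+\eps}{1-\eps}\,\frac A{\lambda K\kappa}.
\end{equation}

For \eqref{eq:unif}, take $\eps=1/2$, $A=\max\{W,C_2\}A_*$ and $n=n_*$. The last two hypotheses of \eqref{eq:div} hold by Lemma~\ref{lem:A}. If one of the first two fails, then $A_*/\kappa$ is bounded below by a constant depending only on $f$ and $\bar\vartheta$, and the bound $\cR_L\le\nu$ suffices.

For \eqref{eq:asym}, fix $\eps$ and an integer $j\ge1$ with $\vartheta^{-j}\ge W$. Take $A=(1+\eps)A_*$ and $n=n_*-j$. By Lemma~\ref{lem:A}, $A\vartheta^n\ge W$, and $u_0\to0$ and $n\to\infty$ as $\kappa\to\infty$. Each of the $j$ factors $A_*\vartheta^k$ with $n<k\le n_*$ is at most $\vartheta^{-j}$. Hence
$$
\Pi_n(A)\ge(1+\eps)^{n+1}\vartheta^{j^2}\kappa,
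$$
and \eqref{eq:div} applies for all large $\kappa$. Letting $\eps\to0$ and using Lemma~\ref{lem:A} gives the upper bound in \eqref{eq:asym}.
\end{proof}

\begin{proof}[Proof of the upper bound in item {\bf d}]
Apply Lemma~\ref{lem:growth} with
$$
\eps=\frac12,\qquad u_0=\frac1\kappa,\qquad n=1+\Big\lceil\frac{\ln\ln\kappa}{\ln(1/p)}\Big\rceil,\qquad A=\max\{W,3U\}\,\vartheta^{-n}.
$$
For large $\kappa$ we have $u_0\le\delta$, $n\ge2$ and $c_1A\vartheta\ge1$. If the sequence were well defined and bounded, the lemma would give $|u_n|\ge u_0^{p^{n-1}}\ge\exp(-1)$, and then $|u_{n+1}|\ge3U\exp(-p)>U$. This is a contradiction. Hence $\cR_L\le(1+w_0)/\kappa$, where $w_0\asymp\vartheta^{-n}\asymp(\ln\kappa)^{\ln\vartheta/\ln p}$.
\end{proof}

The lower bounds for $\cR_L$ apply to the damped method, and for $\lambda=1-\vartheta$ the upper bounds were obtained with that method. This completes the proof of Theorem~\ref{th:rad}.

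\section{Special cases}\label{sec:special}
We now make the results explicit for three classical majorant functions. Here $\cR_0$ denotes the optimal radius of the method with exact steps, $r_k\equiv0$.

\subsection{Convergence results under a Lipschitz condition}
\begin{theorem}\label{th:lip}
Let $f(t)=Kt^2/2-t$ on $[0,\infty)$. Then, for every $\kappa\ge1$,
$$
\frac{0.267}K\le\cR_0\le\frac{1-1/\sqrt2}K<\frac{0.293}K.
$$
Items {\bf a}, {\bf b} and {\bf c} of Theorem~\ref{th:rad} hold with $p=1$. If $\vartheta=\kappa^{-a}$ with fixed $a>0$, and $\kappa\to\infty$, then $\cR_L\asymp1$ for $a\ge1$, and
$$
\cR_L\asymp\kappa^{\frac{an}2-\frac n{n+1}}\qquad\text{for}\qquad\frac2{(n+1)(n+2)}\le a\le\frac2{n(n+1)},\qquad n=1,2,\ldots.
$$
All these statements remain true if \eqref{eq:maj} is replaced by the stronger condition
$$
\beta\|F'(x)-F'(y)\|\le K\|x-y\|,\qquad x,y\in\X.
$$
\end{theorem}
\begin{proof}
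Here $|n_f(t)|=Kt^2/[2(1-Kt)]$ and, for $\vartheta=0$, the inequality $q(t,s)<1$ reads
$$
(1+Ks)(1+Ks/2)<2(1-Kt)^2.
$$
For $Kt=0.267$ and $s=|n_f(t)|$ we have $Ks<0.0487$. The left-hand side is then below $1.0743$ and the right-hand side is above $1.0745$. Also $K\bar\rho=1-1/\sqrt2$. So Theorem~\ref{th:conv} gives the bounds for $\cR_0$.

Assumptions {\bf h3} and {\bf h4} clearly hold. For $\vartheta=\kappa^{-a}$, the $n$-th term in \eqref{eq:unif} is the previous one multiplied by $\kappa^{a/2-1/(n(n+1))}$, which locates the minimum. Finally, the stronger condition implies \eqref{eq:maj}, and all the functions of Section~\ref{sec:opt} satisfy it, because $h'(u)=1-K|u|$ and $\phi'(u)=Ku$.
\end{proof}

\subsection{Convergence results under H\"older-like and Smale conditions}
\begin{theorem}
Let $0<p<1$ and $f(t)=Kt^{p+1}/(p+1)-t$ on $[0,\infty)$. Then, for every $\kappa\ge1$,
$$
1/6\le K\cR_0^{\,p}\le1-1/\sqrt2.
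$$
For fixed $\lambda\in(0,1)$ and $\kappa\to\infty$, the optimal radius of the damped method has order $\kappa^{-1}(\ln\kappa)^{\ln(1-\lambda)/\ln p}$.
\end{theorem}
\begin{proof}
If $g(t)=Kt^p\le1/6$, then $|n_f(t)|\le t$ and, for $\vartheta=0$, we have $q(t,t)\le(7/5)^2-1<1$. The function $f$ satisfies {\bf h1}--{\bf h4}, so Theorems~\ref{th:conv} and~\ref{th:rad} apply.
\end{proof}

\begin{theorem}
Let $\gamma>0$ and $f(t)=t/(1-\gamma t)-2t$ on $[0,1/\gamma)$. Then, for every $\kappa\ge1$,
$$
0.11/\gamma\le\cR_0<0.121/\gamma.
$$
Items {\bf a}, {\bf b} and {\bf c} of Theorem~\ref{th:rad} hold with $p=1$ and $K=2\gamma$.
\end{theorem}
\begin{proof}
The derivative $f'(t)=(1-\gamma t)^{-2}-2$ is convex and unbounded, and $f''(0)=2\gamma$. For $\vartheta=0$, the inequality $q(t,s)<1$ reads $(1-\gamma s)^{-3}<2f'(t)^2$. For $\gamma t=0.11$ and $s=|n_f(t)|=\gamma t^2/[2(1-\gamma t)^2-1]$, the left-hand side is below $1.07$ and the right-hand side is above $1.08$. Finally, $\gamma\bar\rho=1-(2-1/\sqrt2)^{-1/2}<0.121$.
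\end{proof}

\begin{remark}
If $F$ is the sum of its Taylor series on $B(x_*,1/\gamma)$ and $\beta\|F^{(n)}(x_*)\|\le n!\,\gamma^{n-1}$ for $n\ge2$, a termwise estimate gives \eqref{eq:maj} with this $f$. So the lower bounds hold under Smale's condition. The upper bounds refer to the whole class $\cF(f,\kappa)$, since our examples for this $f$ are not analytic.
\end{remark}

\section{Final remarks}\label{sec:final}
The results suggest a practical rule: solve the first linear system accurately, and do not damp that step. By item {\bf a} of Theorem~\ref{th:rad}, under \eqref{E} a first forcing term of size $O(1/\kappa)$ is necessary and sufficient for a radius independent of $\kappa$. The later systems need only a fixed relative accuracy.

The same holds if the operator is refreshed from time to time. For $t<\rho$ we have $|f'(t)|>1/\sqrt2$, and so $|n_f(t)|<(\sqrt2-1)t$ by Proposition~\ref{pr:scalar}. Theorem~\ref{th:conv} can therefore be applied again after each refresh. It gives convergence on $B(x_*,\rho)$ under \eqref{E}, for every schedule of refreshes, provided that the first step with each operator is exact.

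Three points are not settled here. The radius $\cR_0$ is located only between two constants, which differ by less than ten percent in the Lipschitz case. For $p<1$ we determine the order of $\cR_L$ but no asymptotic constant. Finally, the bounds for $\cR_L$ are sharp for the class of steps and for the damped method, but conjugate gradients with a particular stopping rule may have a larger radius.

\end{document}
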